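# The Worst-Case Value of Demand-Aware Association in Shared-Cache Networks with Uncoded Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parrinello, Ünsal and Elia found the optimal worst-case delay of a network in which $K$ users share $\Lambda$ caches. They assume uncoded placement, $N\ge K$ files, and an association of users to caches that does not depend on the requests. We keep the first two assumptions and let the server associate the users after seeing their requests, without changing the number of users at any cache. If the cache fraction $\gamma$ is bounded away from 1, the relative saving in delay vanishes as $N/K\to\infty$, uniformly over the networks covered by their theorem. For equally loaded caches, we prove that the saving is at most $C(K/N+\sqrt\gamma)$, where $C$ is a very large absolute constant. With one antenna and equal loads, we construct a scheme that saves $0.63K/N-o(1)$ as $\gamma\to0$ and $\Lambda\gamma,\,K/\Lambda\to\infty$. In this limit the optimal saving is therefore of order $K/N$, and at $N=K$ the optimal delay falls by a factor between 2.73 and 8.

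## I. Introduction

A cache-aided network can adapt to requests by choosing what to transmit, or by choosing which cache serves which user. Coded caching [2] uses the first freedom. This work measures what the second adds in the worst case.

### A. Coded Caching with Shared Caches

When every user has its own cache and there are at least as many files as users, the scheme of Maddah-Ali and Niesen [2] is optimal under uncoded placement [3], [4]. Parrinello, Ünsal and Elia [1] extended this result to shared caches and $N_0$ transmit antennas. Suppose that the caches serve $\mathcal L_1\ge\dots\ge\mathcal L_\Lambda$ users, that each nonzero load is at least $N_0$, and that $t=\Lambda\gamma$ is an integer. They proved that the optimal delay under uncoded placement is

$$T^*=\frac1{N_0}\sum_{r=1}^{\Lambda}\mathcal L_r c_r,\qquad c_r=\binom{\Lambda-r}{t}\Big/\binom{\Lambda}{t}.\tag{1}$$

Their model explicitly requires the association to be independent of the demands. The converse relies on this when it averages over demands with distinct entries. Without the requirement that argument fails: if $N=K$ and the loads are equal, all such demands can be met with no transmission, by sending each user to a cache that holds its whole file.

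### B. Demand-Aware Association

Matching users to caches after their requests arrive was studied by Leconte, Lelarge and Massoulié [5]. The closest work to ours is that of Hachem, Karamchandani, Moharir and Diggavi [6]. They compare adaptive matching with coded delivery, give outer bounds, and propose a hybrid of the two. These works treat random requests, for which matching can make coded delivery unnecessary.

Worst-case requests appear in batch codes [7], [8], where replication and Hall's theorem guarantee that a batch of requests can be served under a load constraint. That model has no broadcast link. Load balancing for shared caches is treated in [9], where the association improves the profile but does not use the demands.

*Current work.* We study worst-case demands, allowing any uncoded placement, any demand-dependent association and any delivery. To our knowledge, it was not known whether (1) remains asymptotically optimal in this setting, or how the gain depends on the library size. We show that (1) is asymptotically optimal as $N/K\to\infty$ when $\gamma$ is bounded away from 1. We also find the order of the gain for one antenna and equal loads, in the limit $\gamma\to0$ and $t,K/\Lambda\to\infty$.

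### C. Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The indicator of an event is $\mathbf 1\{\cdot\}$. All constants in $O(\cdot)$ are absolute.

### D. Paper Outline

Section II gives the model and Section III the results. Section IV presents the scheme and an example, and Section V the converses. Section VI concludes. Two lemmas are proved in the Appendix.

## II. System Model

A server with $N_0$ antennas holds $N$ files $W^1,\dots,W^N$ of unit size and serves $K\le N$ users. There are $\Lambda$ caches of size $M=\gamma N$, and $t=\Lambda\gamma\in[\Lambda-1]$. The profile $\mathcal L_1\ge\dots\ge\mathcal L_\Lambda$ sums to $K$, and its nonzero entries are at least $N_0$. It is *uniform* if all its entries equal $L=K/\Lambda$.

*a) Cache placement phase.* The caches store uncoded parts of the files. For $\mathcal T\subseteq[\Lambda]$, let $W^n_{\mathcal T}$ be the part of $W^n$ stored in exactly the caches of $\mathcal T$. Define

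$$a_{n,\lambda}=\sum_{\mathcal T\ni\lambda}|W^n_{\mathcal T}|,\qquad t_n=\sum_\lambda a_{n,\lambda}.$$

The memory constraint gives

$$\sum_n t_n\le \Lambda M=Nt.\tag{2}$$

*b) Requests and association.* The demands are revealed, and they may repeat. So are the loads $(K_1,\dots,K_\Lambda)$, which form an arbitrary permutation of the profile. The server then attaches each user to one cache, with exactly $K_\lambda$ users at cache $\lambda$. This choice is the only change from [1].

*c) Content delivery.* Each user reads its cache for free and decodes with the help of the server's transmission. As in [1], the channel is a high-SNR broadcast channel with perfect channel knowledge, and one stream carries one file per unit of time. For $N_0=1$ it is the shared link of [2].

*d) Performance measure.* The optimal demand-aware delay is

$$T_{\rm a}=\inf_{\text{placement}}\ \max_{\text{loads, demands}}\ \inf_{\text{association, delivery}}T.$$

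The server may ignore the demands when it associates the users, so $T_{\rm a}\le T^*$. We call $1-T_{\rm a}/T^*$ the *saving*.

## III. Main Results

### A. Arbitrary Profiles

**Theorem 1.** For every profile and every integer $J\ge1$,

$$T_{\rm a}\ge\frac1{N_0}\sum_{r=1}^\Lambda\mathcal L_r(c_r-\delta)^+,\qquad \delta=\frac2J+\frac{4^JK}{N}.$$

*Proof.* See Section V-B.

**Corollary 1.** As $N/K\to\infty$, uniformly in $\Lambda$, $t$, $N_0$ and the profile,

$$1-\frac{T_{\rm a}}{T^*}=O\!\left(\frac{\ln\ln(N/K)}{(1-\gamma)\ln(N/K)}\right).$$

*Proof.* Take $J=\lceil\frac14\log_2(N/K)\rceil$, so that $\delta=O(1/\ln(N/K))$. The sequence $\mathcal L_r$ is non-increasing and $\min\{1,\delta/c_r\}$ is non-decreasing. Chebyshev's sum inequality with weights $c_r$ therefore bounds the saving by $\sum_r\min\{c_r,\delta\}/\sum_rc_r$. Since $c_r\le e^{-\gamma r}$, the numerator is at most $(\delta/\gamma)\ln(e/\delta)$ for $\delta\le1$. The denominator equals $\frac{\Lambda-t}{t+1}\ge\frac{1-\gamma}{2\gamma}$. ∎

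The next bound is useful for small libraries.

**Theorem 2.** For every profile and every integer $m\ge1$,

$$T_{\rm a}\ge\frac1{mN_0}\sum_{r=1}^\Lambda\mathcal L_r\left(1-\frac{rM}{N-\lceil K/m\rceil+1}\right)^+.$$

*Proof.* See Section V-C.

### B. The Uniform Profile

For the uniform profile, $T^*=\frac{K(1-\gamma)}{N_0(t+1)}$. The following is our main converse.

**Theorem 3.** There is an absolute constant $C$ such that, for the uniform profile,

$$T_{\rm a}\ge\frac{K}{N_0(t+1)}\left(1-C\frac KN-C\sqrt\gamma\right).$$

*Proof.* See Section V-D.

From here on, $\alpha=(\ln3)/3=0.366\ldots$ denotes the maximum of $(\ln m)/m$ over the positive integers.

**Theorem 4.** Let $N_0=1$, and let the profile be uniform with $L\ge9$. Let $d\ge2$ and $0\le s\le\Lambda$ be integers with $Kd+(N-K)s\le Nt$. Then

$$T_{\rm a}\le\max\{D+1,\,T_s\}+\frac{T_s}{L},$$

where

$$D=\left(\alpha+\frac3{\sqrt L}\right)\frac K{d-1},\qquad T_s=L\,\frac{\Lambda-s}{s+1}.$$

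*Proof.* See Section IV.

**Corollary 2.** For $N_0=1$ and the uniform profile,

$$(1-\alpha)\frac KN-O\!\left(\frac1{\sqrt L}+\frac1t+\gamma\right)\ \le\ 1-\frac{T_{\rm a}}{T^*}\ \le\ C\left(\frac KN+\sqrt\gamma\right).\tag{3}$$

Moreover, $T_{\rm a}/T^*\ge(1-2\gamma)/8$.

*Proof.* The right inequality follows from Theorem 3. For the left one we may assume $L,t\ge9$ and $\gamma\le1/3$, because the saving is nonnegative. Put

$$\vartheta=1-(1-\alpha)K/N\in[\alpha,1],\qquad s=\lfloor t/\vartheta\rfloor,\qquad d=\lfloor\alpha t/\vartheta\rfloor.$$

These values satisfy the conditions of Theorem 4. They give $T_s\le\vartheta K/t$ and $D+1\le\big(\vartheta+O(L^{-1/2}+t^{-1}+\gamma)\big)K/t$. Dividing by $T^*$ proves the left inequality.

Finally, Theorem 2 with $m=2$ gives

$$T_{\rm a}\ge\frac L2\sum_{r\ge1}(1-2\gamma r)^+\ge\frac{L(1-2\gamma)}{8\gamma},$$

while $T^*\le L/\gamma$. ∎

### C. Interpretation of Results

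*1) The size of the gain.* In the setting of Corollary 2, fix $N/K$ and let $\gamma\to0$ and $t,L\to\infty$. Every limit point of the saving lies between $0.63K/N$ and $CK/N$. Thus (1) can be beaten at every finite ratio $N/K$. Since $T^*\sim LN/M$ in this limit, demand-aware association is worth as much as deleting $\Theta(K)$ files from the library.

*2) The smallest library.* At $N=K$, in the same limit, every limit point of $T^*/T_{\rm a}$ lies between $1/\alpha>2.73$ and $8$. The delay that remains is due to repeated requests. In [1], by contrast, distinct requests are a worst case.

*3) Limitations.* The constant $C$ produced by our proof is enormous. Theorem 3 identifies the order of the saving, while Theorem 2 is the bound to use numerically. We do not determine the order for non-uniform profiles, for fixed $\gamma$, or for $N_0>1$.

## IV. Coded Caching Scheme

This section proves Theorem 4. We store $K$ of the files whole, using few copies, and spend the memory saved on coded caching for the rest of the library.

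### A. Description of the General Scheme

*1) Cache placement phase.* Call $K$ of the files *whole* and the other $N-K$ *split*. Split files are placed as in [2], with each bit stored in $s$ caches.

For $B\subseteq[\Lambda]$, let $\nu(B)$ be the number of whole files stored in no cache of $B$. Whole files are placed by the following lemma, which is an expansion property of the kind used for batch codes [7].

**Lemma 1.** The whole files can be placed, at most $dL$ per cache, so that for every $B\subseteq[\Lambda]$ and every integer $m\ge1$,

$$mD<|B|L\quad\Longrightarrow\quad m\,\nu(B)\le(\Lambda-|B|)L.\tag{4}$$

*Proof.* See Section VII-A.

Each cache stores at most $dL+(N-K)s/\Lambda\le M$ units.

*2) Association phase.* Let $x$ users request split files. Let $m_1\ge\dots\ge m_K$ be the numbers of requests for the whole files, and set $m_{K+1}=0$. Choose the smallest $j\ge0$ such that

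$$x+v\ge Dm_{j+1},\qquad\text{where } v=m_1+\dots+m_j.\tag{5}$$

The $j$ most requested whole files will be broadcast, so their $v$ users may be attached anywhere.

We claim that the other $K-x-v$ users of whole files can all be attached to caches that store their files. Take a nonempty set $A$ of these users, and let $B$ be the set of caches that store none of their files. There are two cases.

- If $|B|L\le Dm_{j+1}$, then (5) gives $|A|\le K-x-v\le(\Lambda-|B|)L$.
- Otherwise, (4) gives $|A|\le m_{j+1}\nu(B)\le(\Lambda-|B|)L$.

Hall's theorem, with $L$ places at each cache, proves the claim.

After this step, cache $\lambda$ has $f_\lambda\le L$ free places, and $\sum_\lambda f_\lambda=x+v$. Put $\xi=x/(x+v)$, or $\xi=0$ if $x+v=0$. Attach the users of split files so that at most $\lceil\xi f_\lambda\rceil$ go to cache $\lambda$. The last $v$ users fill the remaining places.

*3) Delivery phase.* Broadcast the $j$ chosen files. Then run $\lceil\xi L\rceil$ rounds of the delivery of [2], each serving at most one user of a split file per cache.

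### B. Calculation of Delay

A round takes at most $(\Lambda-s)/(s+1)=T_s/L$. Hence

$$T\le j+\xi T_s+T_s/L.$$

If $j\ge1$, minimality in (5) gives $x+v-m_j<Dm_j$, that is, $x+v<(D+1)m_j$. Also $v\ge jm_j$. Therefore

$$1-\xi=\frac v{x+v}\ge\frac j{D+1}.$$

The inequality $j\le(1-\xi)(D+1)$ also holds for $j=0$. Thus

$$T\le(1-\xi)(D+1)+\xi T_s+T_s/L,$$

which proves Theorem 4. ∎

### C. Scheme Example: $K=N=24$, $\Lambda=4$ and $M=12$

Here $L=6$ and $t=2$, so (1) gives $T^*=4$. Store four whole files on each of the six pairs of caches. Then $\nu(B)$ equals $12$, $4$ and $0$ for $|B|=1$, $|B|=2$ and $|B|\ge3$, respectively.

Property (4) holds with $D=3$. Its premise is $m<2|B|$, and the two cases to check are $1\cdot12\le18$ and $3\cdot4\le12$. Since $m_1+m_2+m_3\ge3m_4$, rule (5) gives $j\le3$. Every demand is therefore served with delay at most $3$.

## V. Information Theoretic Converse

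Fix an uncoded placement, and let $T$ be its worst-case delay under the best association and delivery. In each proof we find a set of files that is costly to deliver however its users are attached.

### A. The Acyclic Bound

For an ordering $\pi$ of the caches, let $u_n(\pi,r)$ be the size of the part of $W^n$ stored in none of $\pi(1),\dots,\pi(r)$.

**Lemma 2** ([1], following [3]). Fix the demands, an association and an ordering $\pi$. For each requested file $n$, let $r(n)$ be the smallest $r$ such that a user of cache $\pi(r)$ requests it. Every delivery takes time at least

$$\frac1{N_0}\sum_{n\text{ requested}}u_n(\pi,r(n)).$$

*Proof.* For each requested file keep one user, located at $\pi(r(n))$. The counted bits then form an acyclic set, as shown for arbitrary orderings in the proof of [1, Lemma 2]. Indeed, a receiver given the transmission and all uncounted bits knows cache $\pi(1)$. It decodes the files of that cache's users, then knows cache $\pi(2)$, and so on. The bound is [1, Lemma 1] applied to this set. ∎

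### B. Proof of Theorem 1

Let $R$ be the number of indices with $c_r>\delta$. We may assume $R\ge1$. Put

$$W=\sum_{r\le R}\mathcal L_r,\qquad \bar c=\frac1W\sum_{r\le R}\mathcal L_rc_r>\delta.$$

Divide $(0,1]$ into consecutive intervals of lengths $\mathcal L_r/W$, for $r\le R$. Let $F_n$ be the non-increasing function equal to $u_n(\pi,r)$ on the $r$th interval.

*Choosing the ordering.* Under a uniformly random $\pi$, a bit stored in $k$ caches avoids the first $r$ with probability

$$\prod_{i=0}^{r-1}\left(1-\frac k{\Lambda-i}\right)^+.$$

This is convex and non-increasing in $k$, and equals $c_r$ at $k=t$. By (2) and Jensen's inequality, some $\pi$ satisfies $\frac1N\sum_n\int F_n\ge\bar c$. Fix this $\pi$.

*Choosing the files.* Let $\underline F_n$ equal $\lfloor JF_n(i/J)\rfloor/J$ on $((i-1)/J,i/J]$. Then $\underline F_n\le F_n$ and $\int\underline F_n\ge\int F_n-2/J$. There are at most $\binom{2J}J\le4^J$ possible functions $\underline F_n$.

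Discard every file whose function is shared by fewer than $K$ files. This removes at most $4^JK$ files, so the sum of $\int\underline F_n$ over the remaining files is at least $N(\bar c-\delta)>0$. Hence some function $\underline F$ with $\int\underline F\ge\bar c-\delta$ is shared by $K$ files.

Request these files, and give load $\mathcal L_r$ to cache $\pi(r)$. For every association, Lemma 2 yields $N_0T\ge W\int\underline F\ge W(\bar c-\delta)$. ∎

### C. Proof of Theorem 2

We use the covering argument behind the one-sided Hardy–Littlewood maximal inequality. Put $K'=\lceil K/m\rceil$ and fix $z>M/(N-K'+1)$. Read cache indices cyclically. Call $\lambda$ *bad for file $n$* if

$$a_{n,\lambda}+\dots+a_{n,\lambda+r-1}>rz\quad\text{for some } r\le\Lambda.$$

Scan $k$ periods from left to right. At each bad index not yet covered, take one such interval. These intervals are disjoint, cover all bad indices in the $k$ periods, and lie within $k+1$ periods. Their total length is therefore at most $(k+1)t_n/z$. Letting $k\to\infty$ shows that at most $t_n/z$ indices in $[\Lambda]$ are bad for $n$.

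By (2), some index is bad for at most $M/z<N-K'+1$ files. Let $\pi$ be the cyclic ordering that starts there. At least $K'$ files then satisfy $u_n(\pi,r)\ge(1-rz)^+$ for all $r$.

Let the users request these files, each at most $m$ times, and give load $\mathcal L_r$ to $\pi(r)$. In Lemma 2, each file contributes at least $1/m$ times the sum of $(1-rz)^+$ over its users, where $r$ is the position of the user's cache. Hence $N_0T\ge\frac1m\sum_r\mathcal L_r(1-rz)^+$. Let $z$ decrease to $M/(N-K'+1)$. ∎

### D. Proof of Theorem 3

The proof of Theorem 1 needs many types of files because it describes each file to a fixed accuracy. Here each file gets its own accuracy, called its *scale*, and there is only one type per scale.

Set

$$\beta=40,\qquad \kappa=(48\beta^2)^2,\qquad p=\tfrac14\exp(-\kappa e^\beta),\qquad C_1=8\kappa/p.$$

We prove the theorem with $C=2C_1$, so we may assume $C_1K/N\le1/2$. Define $\tau$ and $q$ by

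$$\tau+1=\frac{t+1}{1-C_1K/N},\qquad q=1-e^{-\beta/(\tau+1)}.$$

Then $t<\tau$ and $\tau+1\le4t$, and

$$\frac1{2(\tau+1)}\le q\le\frac\beta{\tau+1}.\tag{6}$$

*Random blocks of caches.* For each cache $\lambda$ and each $i\ge1$, toss an independent coin $X_{\lambda,i}$ that equals 1 with probability $q$. Put

$$S_i=\{\lambda:X_{\lambda,i}=1\},\qquad B_i=S_i\setminus(S_1\cup\dots\cup S_{i-1}).$$

Almost surely the blocks $B_i$ partition $[\Lambda]$. Each cache falls in $B_i$ with probability $w_i=q(1-q)^{i-1}$, independently of the others. Define

$$Y_i(\mathcal T)=\frac{\mathbf 1\{\mathcal T\cap(S_1\cup\dots\cup S_{i-1})=\emptyset\}}{1+|\mathcal T\cap S_i|}.$$

We say that file $n$ *meets* the thresholds $(\theta_i)_{i\ge1}$ if

$$\sum_{\mathcal T\not\ni\lambda}|W^n_{\mathcal T}|\,Y_i(\mathcal T)\ge\theta_i\quad\text{for all } i\ge1\text{ and }\lambda\in S_i.\tag{7}$$

Suppose that, for some outcome of the coins, $K$ files meet the same thresholds. Request these files and fix any association. Order the caches block by block, uniformly at random within each block. If $\lambda\in B_i$ and $\lambda\notin\mathcal T$, then $\lambda$ precedes every cache of $\mathcal T$ with probability $Y_i(\mathcal T)$. Averaging Lemma 2 over these orderings gives

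$$N_0T\ge LV,\qquad V=\sum_i|B_i|\,\theta_i^+.\tag{8}$$

*The thresholds.* For real $k\ge0$, let

$$g_i(k)=(1-q)^{k(i-1)}\int_0^1(1-qz)^k\,dz=\frac1{w_i}\int_{(1-q)^i}^{(1-q)^{i-1}}z^k\,dz.\tag{9}$$

The identity $\frac1{1+j}=\int_0^1(1-z)^jdz$ shows that $\mathbb EY_i(\mathcal T)=g_i(|\mathcal T|)$. Also, $\sum_iw_ig_i(\tau)=1/(\tau+1)$. Put

$$y_i=(1+\beta i)(1-q)^{\tau(i-1)},\qquad b_i=3iy_i+2\sqrt{iy_i}.$$

For each scale $\eta\in\{1,\frac12,\frac14,\dots\}$, define

$$\theta_1(\eta)=g_1(\tau)+\frac{\kappa\eta}{16\beta^2},\qquad \theta_i(\eta)=g_i(\tau)-2^{i+1}b_i\kappa\eta\quad(i\ge2).$$

The surplus in the first block pays for the reductions in all later blocks. To check this, let $\varepsilon_i=i(1+\beta i)e^{-\beta(i-1)}$. Since $(1-q)^{\tau+1}=e^{-\beta}$, we have $w_ib_i\le q(3\varepsilon_i+2\sqrt{\varepsilon_i})$. For $\beta=40$,

$$\sum_{i\ge2}2^{i+1}(3\varepsilon_i+2\sqrt{\varepsilon_i})<10^{-6}<\frac1{16\beta^2}.$$

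As $w_1=q$, it follows that

$$\sum_iw_i\theta_i(\eta)\ge\frac1{\tau+1}.\tag{10}$$

The next lemma is the main step. It assumes nothing about how the bits of a file are distributed among the caches.

**Lemma 3.** Every file with $t_n<\tau$ has a scale $\eta_n$ such that $q(\tau-t_n)\le\kappa\eta_n$ and the file meets the thresholds $\theta_i(\eta_n)$ with probability at least $p$.

*Proof.* See Section VII-B.

*Finding many files of one scale.* Suppose that every scale is assigned to fewer than $2K/p$ files. The scales sum to 2, so Lemma 3 and (6) give

$$\sum_n(\tau-t_n)^+<2\kappa(\tau+1)\cdot2\cdot\frac{2K}p=C_1K(\tau+1).$$

By (2), however, the left side is at least $N(\tau-t)=C_1K(\tau+1)$. This is a contradiction. Hence some scale $\eta$ is assigned to at least $2K/p$ files.

*Fixing the blocks.* Use the thresholds of this scale. The variable $V$ in (8) is a sum of $\Lambda$ independent terms in $[0,2\kappa]$, so $\operatorname{Var}V\le2\kappa\,\mathbb EV$. By (10), $\mathbb EV\ge\Lambda/(\tau+1)$. Chebyshev's inequality and $\tau+1\le4t$ show that

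$$V\ge\frac\Lambda{\tau+1}\left(1-\sqrt{2C_1\gamma}\right)\tag{11}$$

with probability at least $1-p/2$.

For each file of scale $\eta$, the probability that it meets the thresholds and that (11) holds is thus at least $p/2$. Summing over these files, we find an outcome in which (11) holds and at least $K$ files meet the thresholds. By (8),

$$N_0T\ge\frac K{t+1}\left(1-C_1\frac KN\right)\left(1-\sqrt{2C_1\gamma}\right).$$

This implies Theorem 3. ∎

## VI. Conclusions

Under uncoded placement and with $\gamma$ bounded away from 1, the delay of [1] remains asymptotically optimal as $N/K\to\infty$, even when the association may depend on the demands. For one antenna and equal loads, in the limit $\gamma\to0$ and $t,L\to\infty$, this freedom saves a fraction $\Theta(K/N)$ of the delay. The best constant, the order of the saving in the other regimes, and the effect of coded placement remain open.

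## VII. Appendix

### A. Proof of Lemma 1

Choose $d$ maps from the $K$ whole files to the caches, independently and uniformly among the maps that send exactly $L$ files to each cache. Store every file at its images. Each cache then holds at most $dL$ files. Since $\nu([\Lambda])=0$, property (4) holds for $B=[\Lambda]$.

Fix a nonempty proper subset $B$, and put $b=|B|/\Lambda$ and $k=\Lambda-|B|$. It suffices to treat the largest $m\ge1$ that satisfies the premise of (4), if there is one. With $\epsilon=3/\sqrt L\le1$, that premise reads $(\alpha+\epsilon)m<(d-1)b$. Consequently

$$\sigma:=\frac{(d-1)\ln\frac1{1-b}}{(\alpha+\epsilon)m}\ \ge\ \frac1b\ln\frac1{1-b}\ \ge\ \sigma_k:=\max\{1,\ln(\Lambda/k)\}.$$

Any $i$ given files all avoid $B$ with probability at most $(1-b)^{di}$. As in [10], this suffices for a Chernoff bound. Expanding $z^{\nu(B)}$ over subsets of files gives

$$\mathbb Ez^{\nu(B)}\le e^{\mu(z-1)}\quad(z\ge1),\qquad \mu=K(1-b)^d.$$

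Let $\nu_0=kL/m$. Since $\ln m\le\alpha m$ and $\sigma\ge1$,

$$\ln(\nu_0/\mu)=(\alpha+\epsilon)m\sigma-\ln m\ge\epsilon m\sigma.$$

The function $\psi(u)=u-1+e^{-u}$ is convex and increasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(\epsilon)\ge\epsilon^2/3=3/L$. Markov's inequality with $z=\nu_0/\mu$ now gives

$$\mathbb P\big(\nu(B)\ge\nu_0\big)\le e^{-\nu_0\psi(\ln(\nu_0/\mu))}\le e^{-\nu_0m\sigma\psi(\epsilon)}\le e^{-3k\sigma_k}.$$

There are at most $(e\Lambda/k)^k\le e^{2k\sigma_k}$ sets $B$ of this size. The probability that (4) fails for some $B$ is therefore at most $\sum_{k\ge1}e^{-k}<1$. ∎

### B. Proof of Lemma 3

Fix the file. Write $a_\lambda=a_{n,\lambda}$ and $\langle f\rangle=\sum_{\mathcal T}|W^n_{\mathcal T}|f(\mathcal T)$. We use the Efron–Stein inequality [11]: the variance of a function of independent variables is at most half the sum, over the variables, of the mean squared change caused by resampling that variable.

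*Choosing the scale.* Define

$$G(\eta)=q(\tau-t_n)+q\sum_\lambda a_\lambda\min\{1,a_\lambda/\eta\}.$$

We have $G(1)\le q\tau\le\beta\le\kappa$, and $G(\eta)\ge q(\tau-t_n)>0$ for all $\eta$. Hence there is a smallest scale $\eta=\eta_n$ with $G(\eta)\le\kappa\eta$. Its minimality and the inequality $G(\eta/2)\le2G(\eta)$ give

$$\kappa\eta/4\le G(\eta)\le\kappa\eta.\tag{12}$$

In particular, $q(\tau-t_n)\le\kappa\eta$.

Put $\phi_\lambda=\min\{1,a_\lambda/\eta\}$. Call $\lambda$ *heavy* if $a_\lambda\ge\eta$, and *light* otherwise. From (12),

$$q\sum_{\rm heavy}a_\lambda\le\kappa\eta,\qquad q\sum_{\rm light}a_\lambda^2\le\kappa\eta^2,\qquad q\sum_\lambda\phi_\lambda^2\le\kappa.\tag{13}$$

By (9), each $g_i$ is convex and decreasing. Let $\ell_i$ be its tangent line at $\tau$. Formula (9) also gives $|g_i'(\tau)|\le\frac{\beta i}{\tau+1}g_i(\tau)$ and $g_i(\tau)\le(1-q)^{\tau(i-1)}$. Thus, for all $k\ge0$,

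$$\ell_i(k)\le g_i(k),\qquad \ell_i(k)\le\ell_i(0)\le y_i.\tag{14}$$

*The later blocks.* Fix $i\ge2$. Give each subfile the weight $\omega(\mathcal T)=\ell_i(|\mathcal T|)^+/g_i(|\mathcal T|)\in[0,1]$, and set

$$Z=\langle\omega Y_i\rangle,\qquad Z_\lambda=\langle\mathbf 1\{\lambda\in\mathcal T\}\,\omega Y_i\rangle.$$

The left side of (7) is at least $Z-Z_\lambda$. Moreover, $\mathbb EZ\ge\ell_i(t_n)\ge g_i(\tau)$. Since $0\le Z_\lambda\le a_\lambda$, (14) gives

$$\mathbb EZ_\lambda\le a_\lambda y_i,\qquad \mathbb EZ_\lambda^2\le a_\lambda^2y_i.\tag{15}$$

Resample one coin $X_{\lambda,j}$ with $j\le i$, and let $\Delta$ be the change in $Z$. The two values of the coin differ with probability $2q(1-q)$. In that case $|\Delta|$ is at most the value of $Z_\lambda$ with the coin set to 0. The coin equals 0 with probability $1-q$, so

$$\mathbb E|\Delta|\le2q\,\mathbb EZ_\lambda,\qquad \mathbb E\Delta^2\le2q\,\mathbb EZ_\lambda^2.$$

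Let $Z'$ be the conditional expectation of $Z$ given the coins of the light caches. By Jensen's inequality, $\mathbb E|Z-Z'|$ is at most the mean absolute change in $Z$ when all heavy coins are resampled. Resample them one at a time and use (13) and (15) to obtain

$$\mathbb E|Z-Z'|\le2iy_i\kappa\eta.$$

Resampling a light coin changes $Z'$ by a conditional expectation of the corresponding $\Delta$. Jensen's inequality and Efron–Stein therefore give

$$\operatorname{Var}Z'\le iy_i\kappa\eta^2.$$

Next, taking the maximum over an empty set to be 0,

$$\max_{\lambda\in S_i}Z_\lambda\le\sum_{\rm heavy}X_{\lambda,i}Z_\lambda+\Big(\sum_{\rm light}X_{\lambda,i}Z_\lambda^2\Big)^{1/2}.$$

As $Z_\lambda$ is non-increasing in $X_{\lambda,i}$, we have $\mathbb E[X_{\lambda,i}Z_\lambda^h]\le q\,\mathbb EZ_\lambda^h$ for $h=1,2$. The maximum thus has mean at most $y_i\kappa\eta+\sqrt{y_i\kappa}\,\eta$. Combining these estimates, and using $\sqrt\kappa\le\kappa$,

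$$\mathbb E\Big[\,|Z-\mathbb EZ|+\max_{\lambda\in S_i}Z_\lambda\Big]\le b_i\kappa\eta.$$

By Markov's inequality, (7) fails at index $i$ with probability at most $2^{-i-1}$. It therefore fails at some $i\ge2$ with probability at most $1/4$.

*The first block.* Let $\mathbb Q$ be the law under which $X_{\lambda,1}=1$ with probability $q(1-\phi_\lambda)$. The coins remain independent, and the later coins keep their law. Changing a coin from 1 to 0 cannot destroy any condition in (7). So under $\mathbb Q$ the indices $i\ge2$ still fail with total probability at most $1/4$.

Now let $Z=\langle Y_1\rangle$. Bernoulli's inequality gives $1-q(1-\phi_\lambda)z\ge(1-qz)^{1-\phi_\lambda}$ for $z\in[0,1]$. Hence

$$\mathbb E_{\mathbb Q}Y_1(\mathcal T)=\int_0^1\prod_{\lambda\in\mathcal T}\big(1-q(1-\phi_\lambda)z\big)\,dz\ \ge\ g_1\Big(\sum_{\lambda\in\mathcal T}(1-\phi_\lambda)\Big).$$

Averaged over the file, the argument of $g_1$ equals $t_n-\sum_\lambda a_\lambda\phi_\lambda=\tau-G(\eta)/q$. By (9) and (6),

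$$|g_1'(\tau)|=\frac{1-(1+\beta)e^{-\beta}}{q(\tau+1)^2}\ge\frac q{2\beta^2}.$$

The tangent bound in (14), together with (12), now yields

$$\mathbb E_{\mathbb Q}Z\ge g_1(\tau)+\frac{G(\eta)}{2\beta^2}\ge g_1(\tau)+\frac{\kappa\eta}{8\beta^2}.$$

Under $\mathbb Q$ no heavy cache enters $S_1$, and the coin of a light cache changes $Z$ by at most $a_\lambda$. Efron–Stein and (13) give $\operatorname{Var}_{\mathbb Q}Z\le\kappa\eta^2$. So, with $\mathbb Q$-probability at least $3/4$, we have $Z\ge\mathbb E_{\mathbb Q}Z-2\sqrt\kappa\,\eta$. On this event, for every $\lambda\in S_1$, the left side of (7) is at least

$$Z-a_\lambda\ge g_1(\tau)+\left(\frac\kappa{8\beta^2}-2\sqrt\kappa-1\right)\eta\ge\theta_1(\eta).$$

The last step uses $\kappa/(16\beta^2)=3\sqrt\kappa$. Thus the event $A$ that the file meets all the thresholds has $\mathbb Q(A)\ge1/2$.

*Returning to the original law.* By (13) and $1-q\ge e^{-\beta}$,

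$$\mathbb E\left[\left(\frac{d\mathbb Q}{d\mathbb P}\right)^2\right]=\prod_\lambda\left(1+\frac{q\phi_\lambda^2}{1-q}\right)\le\exp(\kappa e^\beta).$$

The Cauchy–Schwarz inequality gives $\mathbb P(A)\ge\mathbb Q(A)^2\exp(-\kappa e^\beta)\ge p$. ∎
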